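# Hidden dynamics of route flows under best response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what route flows do under the Markovian best-response dynamic in Beckmann's model once link flows have reached equilibrium. Given a smooth inward-pointing vector field on a cube, we construct a multi-commodity network with BPR costs whose equilibrium route flows form that cube. For large populations in an arithmetic progression, the route flows follow an arbitrarily close field, up to a constant change of time. Meanwhile every link flow stays within three vehicles of equilibrium. In suitable networks the mixing time is therefore exponential in the number of drivers, or the route flows circulate forever.

## 1 Introduction

With strictly increasing costs, Beckmann's model [1] has a unique equilibrium link flow, but its equilibrium route flows fill a polytope $X^*$. The customary choice in this polytope is the point of maximum entropy [2, 3].

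Gasnikova, Gasnikov, Kholodov and Zukhba [4] explain the equilibrium through a Markov process in which $N$ drivers revise their routes at random times. Their Theorem 2.1 states that under logit choice the route flows concentrate near one point after time of order $\ln N$. They assert the same for best response and test it on Braess's network, where link flows determine route flows.

In this paper we ask how the best-response process moves *inside* $X^*$. For large $N$ the process is known to stay near solutions of a differential inclusion [5, 6], and these solutions approach $X^*$ [7]. On $X^*$, however, the inclusion has many solutions and does not say which one is followed. Li et al. [8] found numerically that a deterministic version of best response misses the maximum-entropy point. We know of no earlier description of the Markov process on $X^*$.

Our main result, Theorem 2.1, shows that this motion can approximate any smooth inward-pointing dynamics on a cube. It holds for specially constructed networks and for $N$ in an arithmetic progression. It survives small changes of the costs, for a set of $N$ of positive density. Sections 3–5 deduce that best response can select an almost arbitrary equilibrium, mix in exponential time, or fail to concentrate.

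Universality results of this kind go back to Smale [9], and one is known for replicator dynamics in matrix games [10]. Oscillations in routing have been obtained from large learning rates [11] and from large users who adjust at different speeds [12]. Here all drivers are small and revise at the same rate, and travel times converge.

The proof borrows averaging over a fast component from [13], a grid of crossing routes from [14], and the simulation of functions by coin tosses from [15]. The term "hidden dynamics" comes from the theory of discontinuous systems [16].

## 2 Best response. Problem statement

**Beckmann model.** Let $(V,E)$ be a directed graph. An origin–destination (OD) pair $w$ has a set $P_w$ of simple paths and a share $\bar d_w$ of the total demand, with $\sum_w\bar d_w=1$. Edge $e$ has a strictly increasing cost $\tau_e(z)$, where $z\in[0,1]$ is its flow. BPR costs have the form $\bar t_e+\omega_ez^{1/\mu}$ with $\bar t_e,\omega_e>0$.

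A route flow is an equilibrium if it uses only cheapest routes. We write $X^*$ for the set of equilibria and $f^*$ for their common link flow.

**Best-response dynamic.** Pair $w$ has $N\bar d_w$ drivers. Let $x_p$ and $f_e$ be the numbers of drivers on route $p$ and on edge $e$. Each driver revises at rate $1$. He vacates his route and takes one that minimizes the current travel time
$$T_p(x)=\sum_{e\in p}\tau_e(f_e/N),$$
breaking ties uniformly. This is the zero-noise limit of the logit rule in [4]. As there, he does not anticipate the effect of his own move.

**Theorem 2.1.** *Let $g:[0,1]^k\to(0,1)^k$ be smooth, and let $\delta>0$, $r\in\mathbb N$, $\mu\in(0,1]$. There exist a network with BPR costs of exponent $1/\mu$, an affine bijection $c\mapsto x^*(c)$ from $[0,1]^k$ onto $X^*$, and constants $N_0,C$ such that the following hold for every sufficiently large multiple $N$ of $N_0$.*

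*(i) There is a set $\mathcal K$ of states that the process never leaves, and that it enters from any state in expected time at most $\ln N+C$. On $\mathcal K$ we have $|f_e-Nf_e^*|\le3$ for all $e$. Each of the sets $\mathcal K$ and $NX^*$ lies within distance $C$ of the other.*

*(ii) There is a smooth map $g_N$, from a finite family independent of $N$, that is $\delta$-close to $g$ in $C^0([0,1]^k)$ and in $C^r([\delta,1-\delta]^k)$ and has the following property. If $x(0)\in\mathcal K$, $\|x(0)-Nx^*(c(0))\|\le C$ and*
$$\dot c=\tfrac12\bigl(g_N(c)-c\bigr),\tag{1}$$
*then for all $T,\varepsilon>0$ and some $a=a(T,\varepsilon)>0$,*
$$\mathbb P\Bigl(\sup_{t\le T}\|x(t)/N-x^*(c(t))\|>\varepsilon\Bigr)\le a^{-1}e^{-aN}.$$

*(iii) The process has a unique invariant measure $\pi_N$.*

*The same conclusions hold for all strictly increasing costs in a $C^1$-neighbourhood of the constructed ones, each with its own $f^*$ and $x^*$, for $N$ in a set of positive lower density.*

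Note that if a smooth field $F$ points strictly inward on every face, then $g=c+\alpha F$ is admissible for small $\alpha>0$.

*Proof.* The idea is as follows. Near equilibrium, the missing vehicle on a pair of parallel roads reveals the route of the last driver who left. When the two roads are balanced, the next choice is decided by weak interaction with crossing traffic. A fast OD pair, the decoder, makes this choice a prescribed function of everything currently revealed.

**Step 1. The network.** Decrease $\delta$ so that the closed $\delta$-neighbourhood of the range of $g$ lies in the open cube. Extend $g$ smoothly to a map $[0,4]^k\to(0,1)^k$. For an integer $K$ put
$$B_i(c)=\mathbb E\,2^{-K}\bigl\lceil2^Kg_i(4S/K)\bigr\rceil,\tag{2}$$
where $S=(S_1,\dots,S_k)$ has independent coordinates $S_i\sim\mathrm{Bin}(K,c_i/4)$.

Without rounding, this is a Bernstein polynomial. Bernstein polynomials of a smooth function on a cube converge to it with all derivatives [17]. Rounding changes derivatives of order at most $r$ by $O(K^r2^{-K})$. Fix $K$ so that $\|B-g\|_{C^r([0,1]^k)}<\delta/2$ and $g_i\le1-2^{-K}$ on $[0,4]^k$.

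A *fork* is a pair of parallel lanes, numbered $0$ and $1$. The table lists the OD pairs and their intended lane flows $\phi_\ell$. Here $R$ is a large integer, and $N_0$ normalizes the total demand to $1$.

| OD pair | Number | Structure | $N_0\phi_\ell$ |
|---|---|---|---|
| cell $i$ | $k$ | forks $i'$, $i''$ in series | $R$ on each lane |
| sampler | $K$ per cell | one fork | $1$ on each lane |
| coin | $K$ | one fork | $R$ on each lane |
| pilot | $1$ | one fork | $R$ on lane $0$, $1$ on lane $1$ |
| decoder | $1$ | one lane for each $s\in U$ | $R^3$ for $s=0$, otherwise $R^2$ |

Here $J$ is the set of all forks and $U=\{-1,0,1\}^J$. A *stage* is a fork or the decoder.

Draw the fork lanes $(j,\beta)$ as rows directed to the right, with the rows of $i''$ above those of $i'$. Draw the decoder lanes as columns directed downward. At each intersection put one edge, a *crossing*, shared by the row and the column.

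All other edges are *private* to a lane. They join consecutive crossings of the lane, and join its ends to the entry and exit vertices of its stage. The exit of $i'$ is identified with the entry of $i''$. Each OD pair travels from its first entry to its last exit.

Call a route *straight* if it follows one lane in each of its own stages. The straight routes are exactly those with the fewest edges. Indeed, a pass through the grid that visits $n$ crossings has $2n+1$ edges and moves only right or down.

- A left-to-right pass visits at least $|U|$ crossings, with equality only along a row.
- A cell needs two such passes, since it must move up.
- A decoder route descends at most one row between consecutive crossings. So it visits at least $2|J|$ crossings, with equality only along a column.

The straight routes of a cell are $00,01,10,11$. We call $00$ and $11$ *concordant*.

**Step 2. The costs.** For $u\in U$, let $S_i(u)$ count the samplers $j$ of cell $i$ with $u_j=1$, and put
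$$Z(u)=\sum_{l=1}^K2^{-l}\,|u_{\text{coin }l}|.$$
Call cell $i$ *marked* if $(u_{i'},u_{i''})\in\{(0,1),(-1,-1)\}$, and *free* if $u_{i''}=0$. Define the desired tie-breaking rule $\rho(u)\in\{0,1\}^J$ as follows.

- For the pilot, $\rho_j=1$. For the coins and the forks $i'$, $\rho_j=0$.
- For a sampler of cell $i$, $\rho_j=1$ exactly when that cell is marked.
- If $Z(u)<g_i(4S(u)/K)$, then $\rho_{i''}=|u_{i'}|$. Otherwise $\rho_{i''}=1-|u_{i'}|$.

Set $h_0=0$, and for $s\in U\setminus\{0\}$ set
$$h_{s,j}=\frac{s_j}{2\|s\|_2}+\eta\,(2\rho_j(s)-1).$$
Nonzero vectors of $U$ lie on distinct rays. So we can fix $\eta\in(0,1/2)$ such that, for every $u\ne0$, the unique maximizer of $\langle h_s,u\rangle$ over $s\in U$ is $s=u$.

Let $f^*$ be the link flow induced by $\phi$, and put $\tau_e(z)=1+\omega_e\bigl(z^{1/\mu}-(f_e^*)^{1/\mu}\bigr)$. Choose $\omega_e>0$ so that
$$\tau_e'(f_e^*)=\begin{cases}\kappa&\text{on private edges},\\ \kappa\zeta\,\bigl(1+(-1)^\beta h_{s,j}\bigr)&\text{where row }(j,\beta)\text{ crosses column }s.\end{cases}\tag{3}$$
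We choose $R$ in Step 5, then $\zeta$ in Step 3, and then $\kappa$ so small that $|\tau_e-1|<1/(2|E|)$ on $[0,1]$. The last condition makes every cheapest route straight, in every state.

All edges cost $1$ at $f^*$. Hence $X^*$ consists of the flows on straight routes with lane flows $\phi$. In cell $i$ the route shares are
$$\Bigl(\frac{c_i}2,\frac{1-c_i}2,\frac{1-c_i}2,\frac{c_i}2\Bigr),\qquad 0\le c_i\le1,$$
and all other route flows are fixed. This defines $x^*(c)$.

We treat perturbed costs at the same time, taking their neighbourhood as small as the steps below require. The equilibrium lane flows, still denoted $\phi$, depend continuously on the costs and remain positive. So all lanes of a stage still cost the same at equilibrium. The equilibria of a cell still form a segment, which we parametrize by rescaling the concordant share to $[0,1]$.

For a small $\theta>0$, we use those multiples $N$ of $N_0$ for which each $N\phi_\ell$ is within $\theta$ of an integer $n_\ell$. They have positive lower density: partition the torus into small cubes, take the cube visited most often by $N\phi$, and subtract visiting times. For the unperturbed costs every multiple of $N_0$ qualifies.

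**Step 3. Proof of (i).** Suppose all drivers use straight routes. Let $v_\ell$ be the number of drivers on lane $\ell$ minus $n_\ell$. For small $\theta$, these deviations sum to zero in each stage. Put $M=\max_\ell v_\ell$, so that $\|v\|_\infty\le|U|M$. Write $u_j=v_{(j,1)}$, and write $v^D$ for the decoder part of $v$.

Let $\mathcal V$ be the finite set of vectors $v$ that have the form $\mathbf 1_\ell-\mathbf 1_{\ell'}$, possibly zero, in every stage. Here $\mathbf 1_\ell$ is a unit vector. Let $\mathcal K$ consist of the states with only straight routes and $v\in\mathcal V$. Call the decoder *ready* if $v^D=\mathbf 1_u-\mathbf 1_0$.

We claim that for suitable parameters and large $N$, the lane $\ell$ chosen in a stage obeys three rules.

(a) $v_\ell\le\max(M-2,0)$.

(b) If $M\le1$ and some lane of the stage has a negative deviation, then $v_\ell<0$.

(c) Let $v\in\mathcal V$ and $u\ne0$. If $v^D=0$, the decoder chooses column $u$. If the decoder is ready and $u_j=0$, fork $j$ chooses lane $\rho_j(u)$.

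The chosen lane minimizes
$$D_\ell=N\sum_{e\in\ell}\bigl(\tau_e(f_e/N)-\tau_e(f_e^*)\bigr).$$
Divided differences of $z^{1/\mu}$ between $f_e^*>0$ and points of $[0,1]$ lie between positive constants. So the private edges contribute $A_\ell(v_\ell+n_\ell-N\phi_\ell)$, where $A\kappa\le A_\ell\le A'\kappa$. The crossings contribute $O(\kappa\zeta(M+1))$. These constants do not depend on $\kappa$ or $\zeta$. For small $\zeta$ and $\theta$ we obtain
$$|D_\ell-A_\ell v_\ell|\le\tfrac17A\kappa\max(M,1),\tag{4}$$
and such bounds persist under small $C^1$ perturbations.

Every stage has a lane with nonpositive deviation. By (4), the chosen lane therefore has $v_\ell\le\frac27\max(M,1)$. Since $v_\ell$ is an integer, (a) follows. Rule (b) is immediate from (4).

For (c), use (3). The errors below tend to zero, uniformly on $\mathcal V$, as $N$ grows and $\theta$ and the perturbation shrink. If $v^D=0$, then
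$$D_s=-2\kappa\zeta\langle h_s,u\rangle+o(1),$$
whose unique minimizer is $s=u$. If the decoder is ready and $u_j=0$, then
$$D_{(j,\beta)}=\kappa\zeta\eta\,(-1)^\beta(2\rho_j(u)-1)+o(1),$$
whose unique minimizer is $\beta=\rho_j(u)$. This proves the claim.

By (b), the process never leaves $\mathcal K$. From any state, every driver has revised after expected time at most $1+\ln N$, and all routes are then straight.

While $M\ge2$, rule (a) prevents any lane from being raised to level $M$. A lane at that level carries order $N$ drivers and drops as soon as one of them revises. So $M$ decreases in expected time $O(1/N)$, and reaches $M\le1$ in expected time $O(1)$.

By (a) it then stays at most $1$. By (b), in a stage with several lanes at level $1$ their number cannot increase, and it drops when a driver on one of them revises. Thus $\mathcal K$ is reached after further expected time $O(1/N)$.

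An edge belongs to at most two lanes, so $|f_e-Nf_e^*|\le2+2\theta\le3$ on $\mathcal K$. The remaining assertion of (i) follows by rounding the $2\times2$ table of route counts in each cell.

**Step 4. Proof of (iii).** We work in $\mathcal K$. Suppose a driver takes lane $\sigma$ and vacates lane $\xi$ of fork $j$. By (b), the new deviation is
$$u_j^{\rm new}=m-\xi,\qquad m=u_j+\sigma\in\{0,1\}.\tag{5}$$
We record two facts.

*Fact A. Let $u\ne0$, and suppose only decoder drivers revise. If every column is vacated, and later column $0$ is vacated, then the decoder is ready after that revision.*

Indeed, a positive entry of $v^D$ stays in place until its column is vacated, and then $v^D=0$. By (c) the next driver takes column $u$. From then on $v^D=\mathbf 1_u-\mathbf 1_s$, where $s$ is the column vacated last.

*Fact B. Suppose the decoder is ready at every fork revision with $u\ne0$. Then from any $u$ one can reach the position where the pilot has deviation $1$ and all cell forks and coins have deviation $0$. No sampler has to move, and the pilot has to vacate only lane $0$.*

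First make one coin nonzero, using (5). Two pilot revisions with $\xi=0$ then give the pilot deviation $1$, so $u\ne0$ from now on.

Next bring the coins and the forks $i'$ to $0$. Since $\rho_j=0$ for them, they subsequently have $m=0$ and $u_j=-\xi$. In particular the coins can be set at will. The settings $Z=0$ and $Z=1-2^{-K}$ produce the two possible values of $\rho_{i''}$.

In cell $i$, one revision achieves $u_{i''}=0$. Pick a used route whose first lane is $0$. Set the coins so that $\rho_{i''}$ equals its second lane, and vacate that route. Now $u_{i'}=u_{i''}=0$. Finally reset the coins. This proves Fact B.

In the actual process, Fact A lets us make the decoder ready before each fork revision. Apply Fact B, and bring the samplers to $0$ as well. Then $Z=0$, so free cells choose concordant routes.

If a cell has drivers on both $10$ and $01$, let one of each revise, in that order. Their moves are
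$$10\to00,\qquad 01\to11,\tag{6}$$
after which $u$ is restored. Repeat until one of these two routes is empty in every cell, and make the decoder ready. The lane counts now determine all route counts. Thus one fixed state is accessible from every state, which proves (iii).

**Step 5. The fast chain.** On $\mathcal K$ the sets of cheapest lanes depend only on $v$. Call any assignment of such sets that obeys (b) and (c) a *choice rule*. There are finitely many choice rules, and their list does not depend on $R,\zeta,\kappa$ or $N$.

Given a choice rule and $c\in[0,1]^k$, define a chain on $\mathcal V$ with generator $Q_c$. Each straight route $q$ is vacated at rate $x_q^*(c)$, and is replaced according to the rule. Let $p_i(v)$ be the probability that a revising driver of cell $i$ takes a concordant route.

*Claim. For the unperturbed flows and large $R$, every $Q_c$ has a unique stationary law $\nu_c$. As $R\to\infty$,*
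$$\nu_c(p_i)\to\tfrac12\bigl(c_i+B_i(c)\bigr)\tag{7}$$
*in $C^0([0,1]^k)$ and in $C^r([\delta,1-\delta]^k)$, uniformly over choice rules.*

Multiply all rates by $N_0$. Consider any sequence with $R\to\infty$, a fixed rule, parameters converging to $c$, and stationary laws converging to some $\nu$. We identify $\nu$ one time scale at a time.

*Decoder.* Consider a time interval of length $R^{-3/2}$. With probability tending to $1$:

- no fork revises in it;
- every column is vacated in its first half;
- the last revision falls in its second half and vacates column $0$.

By Fact A, $\nu$-almost surely either $u=0$ or the decoder is ready.

*Cells, coins and pilot.* Apply the stationarity equation to functions of $u$, divide by $R$, and pass to the limit. The $u$-marginal of $\nu$ is stationary for a chain in which the samplers are frozen and the pilot vacates only lane $0$. In this chain, choices at balanced forks follow $\rho$ whenever $u\ne0$.

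The proof of Fact B applies, since every cell lane lies on a route of positive rate. So for fixed sampler values the chain has one recurrent class. On this class the pilot has deviation $1$, and the coins and forks $i'$ have deviations in $\{0,-1\}$. The conditional law of $u$ given the samplers is therefore uniquely determined.

Consider a revision in cell $i$ on this class, and let $m$ be the value in (5) for fork $i''$. The cell becomes free exactly when the second vacated lane equals $m$. If $m=1$, it becomes marked exactly when route $00$ is vacated. If $m=0$, it becomes marked exactly when route $11$ is vacated. Hence, whatever the past,
$$\mathbb P(\text{free})=\tfrac12,\qquad \mathbb P(\text{marked})=\tfrac{c_i}2.\tag{8}$$
Likewise each revision of a coin redraws $|u_j|$ as a fair bit.

These redraws use independent clocks. Under $\nu$, the cell statuses and the coin bits are therefore independent of each other and of the samplers.

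*Samplers.* Now apply the stationarity equation to functions of the sampler values, and pass to the limit without rescaling. By (8), the sampler marginal is stationary for a product of independent chains. In the chain for a sampler of cell $i$, the lane chosen at deviation $0$ is $1$ with probability $c_i/2$.

State $0$ is accessible from every state of each factor, so the stationary law is the unique product law. By (5),
$$\nu(u_j=0)=\tfrac12,\qquad \nu(u_j=1)=\tfrac12\Bigl(\nu(u_j=1)+\tfrac12\cdot\tfrac{c_i}2\Bigr).$$
Thus $\nu(u_j=1)=c_i/4$, and $S(u)$ has the law used in (2).

A marked cell is forced by (b) and (c) to choose a concordant route. A cell that is neither marked nor free is forced to choose a discordant one. A free cell chooses a concordant route exactly when $Z<g_i(4S/K)$. Since $Z$ is uniform on $2^{-K}\{0,\dots,2^K-1\}$, we obtain $\nu(p_i)=\frac12(c_i+B_i(c))$.

We have shown that $\nu$ is determined by $c$. If stationary laws were non-unique for arbitrarily large $R$, we could take pairs with disjoint supports. Their limits would still have disjoint supports, a contradiction. Compactness gives both uniqueness for large $R$ and uniform convergence in (7).

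For the derivatives we use the Markov chain tree theorem [18]. It gives $\nu_c(v)=W_v/\sum_{v'}W_{v'}$, where $W_v$ is the sum, over spanning trees directed to $v$, of the product of the rates on the tree.

Each $W_v$ is a polynomial in the $c_i$ and $1-c_i$, with nonnegative coefficients and degree at most $|\mathcal V|$. So on $[\delta,1-\delta]^k$ we have $|\partial^\alpha W_v|\le C_\alpha W_v$, with $C_\alpha$ independent of $R$. All derivatives of $\nu_c$ are thus bounded there uniformly in $R$. The Arzelà–Ascoli theorem completes the proof of the Claim.

Fix $R$ so that the error in (7) is below $\delta/8$ in both norms. The denominator $\sum_vW_v$ is positive on the closed cube. Hence $\nu_c$ extends smoothly to a neighbourhood of the cube. Under small perturbations of $x^*$ it remains unique and changes little in $C^r$.

**Step 6. Proof of (ii).** Let $\hat c_i(x)$ be the concordant share in cell $i$, rescaled as in Step 2 if the costs are perturbed. On $\mathcal K$, the point $\hat c$ is within $O(1/N)$ of the cube, and $x=Nx^*(\hat c)+O(1)$.

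Let $\mathcal L$ be the generator of the process. Then $\mathcal L\hat c=\Delta(v,\hat c)$, where $\Delta_i(v,c)=p_i(v)-c_i$. For perturbed costs, $p_i$ undergoes the same small rescaling as $\hat c_i$.

Put $b(c)=\nu_c(\Delta(\cdot,c))$ and $g_N(c)=c+2b(c)$. By (7) and the choice of $K$, the map $g_N$ is $\delta$-close to $g$ in the required norms. It depends on $N$ only through the choice rule. It takes values in the open cube, so (1) preserves the cube.

Let $\Pi_c$ be the matrix whose rows all equal $\nu_c$. Since $Q_c$ has one recurrent class, $\Pi_c-Q_c$ is invertible. The function
$$\chi(\cdot,c)=(\Pi_c-Q_c)^{-1}\bigl(\Delta(\cdot,c)-b(c)\bigr)$$
is smooth in $c$ near the cube and satisfies $Q_c\chi=b-\Delta$. Route $q$ is vacated at rate $Nx_q^*(\hat c)+O(1)$, and $\hat c$ has jumps of size $O(1/N)$. Therefore
$$\mathcal L\bigl(\hat c+N^{-1}\chi(v,\hat c)\bigr)=b(\hat c)+O(1/N).$$
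It follows that for $t\le T$,
$$\hat c(t)=\hat c(0)+\int_0^tb(\hat c(t'))\,dt'+\mathcal M(t)+O(1/N).$$
Here $\mathcal M$ is a martingale with jumps of size $O(1/N)$ and total jump rate at most $N$. By the exponential martingale inequality [19], the probability that it exceeds any fixed level before time $T$ is exponentially small in $N$. Gronwall's inequality now gives (ii). ∎

## 3 Equilibrium selection

Below, $N$ tends to infinity through the values allowed by Theorem 2.1. In the unperturbed networks the maximum-entropy equilibrium has $c_i=1/2$, so that the choices at the two forks of a cell are independent.

**Corollary 3.1.** *For every $c^\circ\in(0,1)$ and $\varepsilon>0$, there is such a network with $k=1$ for which $\pi_N(|\hat c-c^\circ|<\varepsilon)\to1$.*

*Proof.* Take $g\equiv c^\circ$ and $\delta<\varepsilon/3$. After a fixed time, every solution of (1) is within $2\delta$ of $c^\circ$. Apply (ii) to the stationary process, which lives on $\mathcal K$. ∎

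For example, 99% of the drivers in the cell may repeat their first choice at the second fork, although all four routes are equally fast at equilibrium.

## 4 Mixing time

Let $T_{mix}$ be the first time at which the law of the process, from every initial state, is within $1/4$ of $\pi_N$ in total variation.

**Corollary 4.1.** *There is a network with BPR costs such that, for all large multiples $N$ of some $N_0$, the invariant measure is unique and $T_{mix}\ge e^{aN}$ with a fixed $a>0$. For each sufficiently small strictly increasing $C^1$ perturbation of the costs, the same holds for a set of $N$ of positive lower density.*

*Proof.* Take $k=1$ and $\delta=1/16$. Let $g=1/8$ on $[0,3/8]$ and $g=7/8$ on $[5/8,1]$. In unit time, (1) carries $[0,1/3]$ into $[0,0.3]$ without leaving $[0,1/3]$.

Start the process in $\mathcal K$ with $\hat c\le1/3$, and apply (ii) on successive unit intervals. It stays in $\{\hat c<1/2\}$ until time $n$, except with probability $O(ne^{-a'N})$ for some $a'>0$. The symmetric statement holds for $\hat c\ge2/3$. The two laws are therefore at distance $1-o(1)$ at time $e^{a'N/2}$. ∎

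Note that in this network the link flows reach equilibrium in expected time at most $\ln N+O(1)$. The logarithmic law of [4] is valid for them but fails for route flows.

## 5 Oscillations

**Corollary 5.1.** *There are a network with BPR costs and $k=2$, and an annulus in $X^*$, on which $\pi_N$ concentrates and around which the stationary route flows rotate. Every disc of radius $1/20$ in the coordinates $\hat c$ has $\pi_N$-measure at most $1/2+o(1)$.*

*Proof.* Put $z=c-(\frac12,\frac12)$, and let $z^\perp$ be its rotation by a right angle. Take $g=c+\alpha F$ with small $\alpha>0$ and
$$F(c)=\bigl(\tfrac1{16}-|z|^2\bigr)z+\psi(|z|)\,z^\perp.$$
Here $\psi$ is smooth, equals $1$ on $[0,0.4]$ and vanishes beyond $0.45$.

Take $r=1$ and $\delta$ small. Then (1) has a repelling rest point $c_N$ near the centre. Solutions starting at distance at least $\varepsilon$ from $c_N$ enter $\{0.24\le|z|\le0.26\}$ within a time depending only on $\varepsilon$, and remain there.

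Let $\mathcal A\subset\mathcal K$ be the set of states with $0.2\le|z|\le0.3$. By (ii), there are $T_1,a>0$ such that a process started in $\mathcal A$ is outside $\mathcal A$ at time $nT_1$ with probability $O(ne^{-aN})$.

Now start within $2\varepsilon$ of $c_N$, for small $\varepsilon$. Step 4 and repeated use of (6) raise $\hat c_1$ by $4\varepsilon$ in $O(\varepsilon N)$ prescribed revisions. Each has probability bounded below, because all straight routes carry order $N$ drivers near the centre. With probability at least $1/2$, these revisions take less than unit time.

Combining this with (ii), there is $n=n(\varepsilon)$ such that from any state of $\mathcal K$ the process is in $\mathcal A$ at time $nT_1$ with probability at least $e^{-C'\varepsilon N}$. The constant $C'$ does not depend on $\varepsilon$. Stationarity gives
$$\pi_N(\mathcal A^c)\,e^{-C'\varepsilon N}=O(ne^{-aN}).$$
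Choosing $\varepsilon<a/C'$ shows that $\pi_N(\mathcal A)\to1$.

On the annulus, the angular velocity of (1) is close to $\alpha/2$. After half a turn, the part of the annulus lying in a disc of radius $1/20$ is carried to a set at positive distance from that disc. By (ii) and stationarity, the measure of the disc is at most that of its complement plus $o(1)$. ∎

## 6 Conclusion

Convergence of link flows under best response does not imply convergence or rapid mixing of route flows. Fluctuations of single vehicles can drive a motion of order $N$ vehicles inside $X^*$, and this motion can approximate any smooth inward-pointing dynamics on a cube.

The result has limits. Our networks are large, contain directed cycles and have many OD pairs. The population size is restricted as in Theorem 2.1, and we make no claim about logit choice with fixed positive noise. The revision rule also matters: if drivers anticipate their own effect and move only to improve, Rosenthal's potential decreases and the process stops. It remains open whether similar behaviour occurs in acyclic networks, or for an open set of costs and all large $N$.

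## References

1. M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
2. T. Rossi, S. McNeil, C. Hendrickson. Entropy model for consistent impact-fee assessment. *J. Urban Planning and Development* 115, 1989.
3. H. Bar-Gera. Primal method for determining the most likely route flows in large road networks. *Transportation Science* 40, 2006.
4. E. Gasnikova, A. Gasnikov, Y. Kholodov, A. Zukhba. An evolutionary view on equilibrium models of transport flows. arXiv:2301.10831.
5. G. Roth, W. H. Sandholm. Stochastic approximations with constant step size and differential inclusions. *SIAM J. Control Optim.* 51, 2013.
6. N. Gast, B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation* 69, 2012.
7. W. H. Sandholm. *Population Games and Evolutionary Dynamics*. MIT Press, 2010.
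8. J. Li, Q. Wang, L. Feng, J. Xie, Y. Nie. A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013.
9. S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.
10. G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
11. T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games. *NeurIPS*, 2020.
12. Continuous best-response dynamics in concave games. arXiv:2612.39751.
13. P. J. Hunt, T. G. Kurtz. Large loss networks. *Stochastic Process. Appl.* 53, 1994.
14. H. Ackermann, H. Röglin, B. Vöcking. On the impact of combinatorial structure on congestion games. *J. ACM* 55, 2008.
15. M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.
16. M. R. Jeffrey. *Hidden Dynamics*. Springer, 2018.
17. A. Veretennikov, E. Veretennikova. On partial derivatives of multivariate Bernstein polynomials. *Siberian Adv. Math.* 26, 2016.
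18. F. T. Leighton, R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* 32, 1986.
19. R. Darling, J. Norris. Differential equation approximations for Markov chains. *Probability Surveys* 5, 2008.
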